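# An Energy-Based Proof of Adaptive Attitude Tracking for Uncertain Flexible Spacecraft Under Unknown Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Bao, Lu, Deng, and Chen on rest-to-rest attitude tracking of a damped flexible spacecraft with uncertain inertia, under biased multi-tone disturbances of unknown frequencies. The control law is unchanged. As in the original result, the mass matrix is positive definite and the damping gain must exceed a bound that depends on the frequencies. We work with the mechanical energy, so the coupling between the hub and the flexible modes cancels and no auxiliary system is needed. Completing two squares gives boundedness, and a time average over the limit set gives attitude convergence. The average also closes a gap in the last step of the original proof. Under our gain bound, tracking holds if and only if the linear parameterization used by the controller satisfies one algebraic condition. Every nonredundant parameterization satisfies it, and such a parameterization can always be chosen.**

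***Index Terms*—Flexible spacecraft, adaptive control, internal model, disturbance rejection, invariance principle.**

## I. Introduction

A spacecraft must hold its attitude although its inertia is poorly known, its appendages vibrate, and persistent torques act on it. Adaptive control and the internal model principle are the usual tools for achieving this with zero steady-state error.

For rigid spacecraft, adaptive tracking with unknown inertia is obtained in [2]. Sinusoidal disturbances are rejected in [3] when their frequencies are known, and in [4] when they are not. These designs build on the canonical internal model of [5], which has recently been extended to a class of nonautonomous systems in [6].

For flexible spacecraft without disturbances, energy functions and the invariance principle are classical means of proving stability (cf. [7], [8]). Disturbance rejection with known inertia and frequencies is achieved in [9]. Bao, Lu, Deng, and Chen [1] allow both to be unknown, and theirs is the only proof of that result known to us. It rewrites the modes as an auxiliary system and converts the problem through several state and input transformations. It then solves two Lyapunov equations, bounds the cross terms with eight free constants, and applies Barbalat's lemma twice.

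In this paper, we prove the main theorem of [1] directly from the equations of motion. The model, the control law, and the class of disturbances are those of [1], and the damping gain again has a frequency-dependent lower bound. The proof rests on two observations.

1. The internal model error is driven only by the modal velocity, which is the quantity on which structural damping acts. The mechanical energy plus a multiple of a quadratic form in this error therefore controls the modes and the internal model together.
2. On the limit set, the attitude error is constant and equals a linear function of the disturbance state. For a nonredundant parameterization this function has zero mean, so the error vanishes.

The second observation supplies a step missing from [1]. We also show that the theorem is false for exactly those parameterizations for which the zero-mean property fails.

The error variable $\hat v$ used below is taken from [1], although we derive its equation afresh. The energy method follows [7], [8], and it has been combined with adaptive internal models for port-Hamiltonian systems in [10]. Our contribution is its use for this control law, together with the averaging step and the resulting exact condition. No result of [1] is assumed.

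Section II states the problem. Section III recalls the control law and proves the theorem. Section IV illustrates its conditions, and Section V concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. $\mathrm{col}(\cdot)$ stacks vectors, $\otimes$ is the Kronecker product, and $x^\times y=x\times y$ for $x,y\in\mathbb R^3$. The mean of a signal $f$ is $\lim_{t\to\infty}t^{-1}\int_0^t f(s)\,ds$.

## II. Problem Formulation and Preliminaries

Let $q=\mathrm{col}(q_v,q_4)$ be the unit attitude quaternion and $q_d=\mathrm{col}(q_{dv},q_{d4})$ the constant desired one. The error quaternion $q_e=\mathrm{col}(q_{ev},q_{e4})$ is given by $q_{ev}=q_{d4}q_v-q_{dv}^\times q_v-q_4q_{dv}$ and $q_{e4}=q_d^Tq$. It has unit norm, and the spacecraft obeys

$$
\dot q_{ev}=\tfrac12(q_{e4}I+q_{ev}^\times)\omega,\qquad \dot q_{e4}=-\tfrac12q_{ev}^T\omega, \tag{1}
$$

$$
J\dot\omega+\delta\ddot\eta=-\omega^\times J\omega+u+d, \tag{2}
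$$

$$
\ddot\eta+\delta^T\dot\omega+C\dot\eta+K\eta=0. \tag{3}
$$

Here $\omega\in\mathbb R^3$ is the angular velocity, $\eta\in\mathbb R^n$ is the unmeasured modal vector, $u$ is the control torque, and $\delta\in\mathbb R^{3\times n}$ is the coupling matrix. The inertia $J$ is uncertain. The matrices $C$, $K$, and $J-\delta\delta^T$ are symmetric positive definite. The last requirement says that the kinetic energy is positive definite, and it is also used in the Lyapunov function of [1].

The disturbance has components

$$
d_i(t)=\bar d_i+\sum_{j=1}^{m_i}a_{ij}\sin(b_{ij}t+l_{ij}),\qquad i=1,2,3. \tag{4}
$$

The amplitudes and phases are arbitrary. On each axis the frequencies are positive and distinct. The unknown frequencies form a vector $\sigma$, which lies in a set $\Sigma$. The bias $\bar d$ is an arbitrary element of $\mathcal D$, where $\mathcal D=\mathbb R^3$ unless some components of the bias are known to vanish, in which case $\mathcal D$ is the corresponding coordinate subspace.

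**Problem 2.1.** Find a smooth dynamic feedback from $(q_e,\omega)$ such that, for all biases, amplitudes, and phases in (4) and all initial states of the plant and controller, the closed-loop solution is bounded on $[0,\infty)$ and

$$
\lim_{t\to\infty}\big(q_{ev}(t),\omega(t),\eta(t)\big)=(0,0,0). \tag{5}
$$

**Remark 2.1.** Objective (5) is [1, Eq. (8)]. It means that $q$ tends to $q_d$ or to $-q_d$, which represent the same attitude. The control law of [1] cannot prescribe the sign: when $d=0$, the point $q=-q_d$ with all other states zero is an equilibrium.

We use LaSalle's invariance principle in the following form [12, Lemma 4.1 and proof of Theorem 4.4]. Suppose that $\dot V\le0$ along a smooth autonomous system, with $V$ continuously differentiable. Then every solution bounded on $[0,\infty)$ approaches its positive limit set. This set is a union of solutions that are defined and bounded on all of $\mathbb R$, and along which $\dot V\equiv0$. We call them *limit solutions*.

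## III. Main Results

### A. Internal Model and Control Law

Let $P_i(\lambda)=\lambda\prod_j(\lambda^2+b_{ij}^2)$, with the factor $\lambda$ omitted if $\bar d_i$ is known to vanish. Let $r_i$ be its degree, $\Phi_i(\sigma)$ its companion matrix, and $\Psi_i=[1,0,\dots,0]$. Then $\varrho_i=\mathrm{col}(d_i,\dot d_i,\dots,d_i^{(r_i-1)})$ satisfies $\dot\varrho_i=\Phi_i\varrho_i$ and $d_i=\Psi_i\varrho_i$.

Choose a controllable single-input pair $(M_i,N_i)$ of order $r_i$, with $M_i$ Hurwitz. Since $(\Psi_i,\Phi_i)$ is observable and $\Phi_i$ has imaginary spectrum, the equation $T_i\Phi_i-M_iT_i=N_i\Psi_i$ has a unique solution, which is nonsingular [5]. Let $M,N,\Psi,T$ be the corresponding block diagonal matrices, and put

$$
\Gamma(\sigma)=\Psi T^{-1}(\sigma),\qquad \theta=-T(\sigma)\,\mathrm{col}(\varrho_1,\varrho_2,\varrho_3).
$$

Then

$$
\dot\theta=M\theta-Nd,\qquad d=-\Gamma\theta. \tag{6}
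$$

The solutions of the autonomous system (6) correspond exactly to the disturbances (4) with frequency vector $\sigma$. Each is a constant plus finitely many sinusoids. Averaging the first equation shows that

$$
\text{the mean of }\theta\text{ is }M^{-1}N\bar d. \tag{7}
$$

The unknowns are parameterized linearly:

$$
J\omega=L_1(\omega)\mu+L_0(\omega),\qquad \Gamma(\sigma)=E_0+\sum_{j=1}^{\ell}\Omega_j(\sigma)E^j. \tag{8}
$$

Here $\mu$ collects the unknown inertia parameters, $L_0$ and $L_1$ are known linear maps, and $E_0,E^1,\dots,E^\ell$ are known constant matrices. Put $F_i=-\omega^\times L_i(\omega)$ and $E\circ X=[E^1X,\dots,E^\ell X]$. Omitting the argument $\omega$, define

$$
\begin{aligned}
\rho&=\big[\,F_1+E_0(\zeta+NL_1),\ \ E\circ(\zeta+NL_1),\ \ E\circ(NL_0-v)\,\big],\\
R&=\mathrm{col}(\mu,\ \Omega\otimes\mu,\ \Omega),\qquad \Omega=\mathrm{col}(\Omega_1,\dots,\Omega_\ell).
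\end{aligned}
$$

The control law of [1, Theorem 3.1], with states $v$, $\zeta$, and $\hat R$, is

$$
\begin{aligned}
u&=-k_1q_{ev}-(k_2I-\delta C\delta^T)\omega-\rho\hat R-E_0(NL_0-v)-F_0,\\
\dot v&=Mv+N(u+F_0)-MNL_0,\\
\dot\zeta&=M\zeta+MNL_1-NF_1,\\
\dot{\hat R}&=k\rho^T\omega.
\end{aligned} \tag{9}
$$

The parameterization of $\Gamma$ in (8) is a design choice. We call it *nonredundant* if the functions $1,\Omega_1,\dots,\Omega_\ell$ are linearly independent on $\Sigma$. Any parameterization can be made nonredundant by eliminating dependent functions.

**Lemma 3.1.** Every nonredundant parameterization satisfies

$$
E^jM^{-1}N\bar d=0\qquad\text{for all }\bar d\in\mathcal D,\ j=1,\dots,\ell. \tag{10}
$$

*Proof:* The constant disturbance $d\equiv\bar d$ has the form (4) for every $\sigma\in\Sigma$. Its state $\theta$ is constant, so it equals $M^{-1}N\bar d$ by (7). By (6), $\Gamma(\sigma)M^{-1}N\bar d=-\bar d$ for every $\sigma\in\Sigma$. Insert (8) and compare the coefficients of $\Omega_j$. $\square$

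### B. Nonlinear Regulation

Let $S=S^T>0$ solve $SM+M^TS=-2I$, and fix any $\gamma>0$ with $\gamma\ge\|M^TSN\delta C^{-1/2}\|$.

**Theorem 3.1.** Let $k>0$, $k_1>0$, and

$$
k_2>\|\delta C\delta^T\|+\tfrac14\gamma^2\|\Gamma(\sigma)\|^2. \tag{11}
$$

Then the control law (9) solves Problem 2.1 if and only if (10) holds. In particular, it solves Problem 2.1 for every nonredundant parameterization.

*Proof:* Append (6) to the closed loop, so that the system is autonomous. Define

$$
w=v-\theta-\zeta\mu-NJ\omega,\qquad \hat v=w-N\delta\dot\eta,\qquad \tilde R=\hat R-R,
$$

and write $g=-\omega^\times J\omega=F_1\mu+F_0$.

*Step 1: Two identities.* By (8) and (6),

$$
\rho R+E_0(NL_0-v)+F_0=g+\Gamma(\zeta\mu+NJ\omega-v)=g+d-\Gamma w.
$$

Substituting $u$ into (2) therefore gives

$$
J\dot\omega+\delta\ddot\eta=-k_1q_{ev}-(k_2I-\delta C\delta^T)\omega-\rho\tilde R+\Gamma w. \tag{12}
$$

Next, (9) gives $\dot v-\dot\zeta\mu=M(w+\theta)+N(u+g)$, while (6) and (2) give $\dot\theta+N(J\dot\omega+\delta\ddot\eta)=M\theta+N(u+g)$. Subtracting,

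$$
\dot{\hat v}=Mw. \tag{13}
$$

*Step 2: Energy balance.* The mechanical energy

$$
H=\tfrac12\omega^TJ\omega+\omega^T\delta\dot\eta+\tfrac12\|\dot\eta\|^2+\tfrac12\eta^TK\eta
$$

is positive definite in $(\omega,\dot\eta,\eta)$. By (3), $\dot H=\omega^T(J\dot\omega+\delta\ddot\eta)-\dot\eta^TC\dot\eta$. Let

$$
V=H+2k_1(1-q_{e4})+\frac1{2k}\|\tilde R\|^2+\frac1{\gamma^2}\hat v^TS\hat v.
$$

The derivatives of the two middle terms are $k_1\omega^Tq_{ev}$ and $\omega^T\rho\tilde R$. They cancel the corresponding terms that (12) contributes to $\dot H$. Using (13) for the last term, we obtain

$$
\dot V=-\omega^T(k_2I-\delta C\delta^T)\omega+\omega^T\Gamma w-\dot\eta^TC\dot\eta-\frac2{\gamma^2}\big(\|w\|^2+w^TM^TSN\delta\dot\eta\big).
$$

Put $\alpha=\|C^{1/2}\dot\eta\|$ and $\beta=\|w\|/\gamma$, and let $\kappa>0$ be the difference between the two sides of (11). Then

$$
\begin{aligned}
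\dot V&\le-(k_2-\|\delta C\delta^T\|)\|\omega\|^2+\gamma\|\Gamma\|\|\omega\|\beta-\alpha^2+2\alpha\beta-2\beta^2\\
&=-\kappa\|\omega\|^2-\big(\beta-\tfrac\gamma2\|\Gamma\|\|\omega\|\big)^2-(\alpha-\beta)^2.
\end{aligned} \tag{14}
$$

Hence $\omega,\eta,\dot\eta,\hat R,\hat v$, and $w$ are bounded. So is $\zeta$, being the state of a Hurwitz system with bounded input. Since $\theta$ is bounded, so is $v=w+\theta+\zeta\mu+NJ\omega$. The solution thus exists and is bounded on $[0,\infty)$.

*Step 3: Averaging.* Consider any limit solution. By (14), $\omega$, $w$, and $\dot\eta$ vanish identically on it. Then $\eta=0$ by (3), and $q_e$ and $\hat R$ are constant by (1) and (9). Also $\dot\zeta=M\zeta$ with $\zeta$ bounded on $\mathbb R$, so $\zeta=0$. It follows that $v=\theta$ and $\rho=[0,0,-E\circ\theta]$. Denoting the last $\ell$ entries of $\tilde R$ by $\tilde\Omega_j$, we reduce (12) to

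$$
k_1q_{ev}=\sum_{j=1}^{\ell}\tilde\Omega_jE^j\theta(t),\qquad t\in\mathbb R. \tag{15}
$$

Only $\theta$ depends on time in (15), and it solves (6). If (10) holds, the right side has zero mean by (7), so $q_{ev}=0$. Thus $(q_{ev},\omega,\eta)$ vanishes on the positive limit set, which proves (5).

*Step 4: Necessity of (10).* Suppose that $c=E^jM^{-1}N\bar d\ne0$ for some $j$ and some $\bar d\in\mathcal D$. Take $d\equiv\bar d$, so that $\theta=M^{-1}N\bar d$, and fix $0<\tau<k_1/\|c\|$. Consider a state with

$$
\omega=0,\quad \eta=\dot\eta=0,\quad \zeta=0,\quad v=\theta,\quad q_{ev}=\tau c/k_1,\quad \tilde\Omega_j=\tau,
$$

and with all other entries of $\tilde R$ zero. The right side of (12) vanishes there. Hence $\dot\omega=0$, $\ddot\eta=0$, $u=-\bar d$, and $\dot v=M\theta-N\bar d=0$. The remaining derivatives vanish because $\omega=0$ and $\zeta=0$. This is an equilibrium with $q_{ev}\ne0$, so (5) fails. $\square$

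**Remark 3.1.** Condition (10) is not stated in [1]. The proof there ends by inferring $q_{ev}\to0$ from $\dot\omega\to0$ and [1, Eq. (50)]. That equation yields only $k_1q_{ev}+\rho\tilde R\to0$, and $\rho$ contains the state $v$, which does not decay in general. Step 4 applies to all positive gains, so no proof can dispense with (10). By Lemma 3.1, the condition places no restriction on the spacecraft or on the disturbance.

**Remark 3.2.** The bound (11) does not involve $J$, $K$, $k$, $k_1$, or the size of the disturbance. Like the bound [1, Eq. (48)], it depends on $\sigma$. Each diagonal block of $M+N\Gamma$ has characteristic polynomial $P_i$, so $\Gamma$ is polynomial in $\sigma$ by the pole placement formula. One value of $k_2$ therefore serves any bounded set of frequencies. We do not claim that one value serves all frequencies.

The two gain bounds are different sufficient conditions, and we do not claim that either always implies the other. However, the estimate [1, Eq. (49)] also forces $\omega=0$, $\dot\eta=0$, and $w=0$ on limit solutions. Under (10), Step 3 thus completes the argument for the gains of [1] as well.

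### C. Convergence of the Estimated Parameters

Equation (15) also gives convergence of the frequency parameters under an excitation condition (cf. [1, Theorem 3.2] and [11]).

**Corollary 3.1.** Let $k,k_1>0$, and let (10) and (11) hold. If the signals $E^1\theta(\cdot),\dots,E^\ell\theta(\cdot)$ are linearly independent, then the last $\ell$ entries of $\hat R(t)$ converge to $\Omega(\sigma)$.

*Proof:* Let $W$ be the mean of $(E\circ\theta)^T(E\circ\theta)$. A nonzero trigonometric sum has positive mean square, so $W>0$. Moreover, $W$ is a quadratic function of the state $\theta$ that is constant along (6). By continuity it takes the same value on every limit solution. There (15) reads $(E\circ\theta)\tilde\Omega\equiv0$, whence $\tilde\Omega^TW\tilde\Omega=0$ and $\tilde\Omega=0$. $\square$

## IV. Example

We first evaluate (11) for the four-mode spacecraft of [1, Section IV]. Its damping matrix is $C=\mathrm{diag}(0.1229,0.2195,0.2646,0.1145)$, and the squared column norms of $\delta$ are approximately $8.098$, $3.981$, $8.132$, and $4.314$. Hence $\mathrm{tr}(\delta C\delta^T)<5$ and $\mathrm{tr}(\delta C^{-1}\delta^T)<153$.

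Each axis carries one unbiased tone, with frequencies $b_1=1$, $b_2=0.8$, and $b_3=\sigma$. Since $\mathcal D=\{0\}$, condition (10) holds. The diagonal blocks are

$$
M_i=\begin{bmatrix}0&1\\-3&-2\end{bmatrix},\quad N_i=\begin{bmatrix}0\\1\end{bmatrix},\quad S_i=\frac13\begin{bmatrix}8&1\\1&2\end{bmatrix},\quad \Gamma_i=[\,3-b_i^2,\ 2\,].
$$

As $\|M_i^TS_iN_i\|^2=5$, we may take $\gamma^2=765$. For $0<\sigma^2\le6$ we have $\|\Gamma\|^2\le13$, so every $k_2\ge2500$ satisfies (11).

For comparison, in the notation of [1, Eq. (48)], that bound requires $k_2\ge\epsilon_1\beta_2^2\|\delta\|^2$ and $p\ge1+1/\epsilon_1$. The fourth mode, with stiffness $K_{44}=5.2409$, gives $\beta_2\ge p(K_{44}+1)/(2C_{44})>27p$. This forces $k_2>4\cdot27^2\cdot8>23000$. Neither bound covers the value $k_2=50$ used in the simulations of [1].

To illustrate (10), suppose instead that each axis carries one tone and a bias. Let $M_i$ be the companion matrix of $(\lambda+1)^3$ and $N_i=\mathrm{col}(0,0,1)$. Then

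$$
\Gamma_i=[\,1,\ 3-b_i^2,\ 3\,],\qquad M_i^{-1}N_i=-\mathrm{col}(1,0,0).
$$

If only the middle entries of the $\Gamma_i$ are estimated, then (10) holds and tracking follows under (11). If every entry is estimated as a separate parameter, which [1, Eq. (30)] permits, then (10) fails. In that case, a constant torque produces a continuum of equilibria with nonzero attitude error.

## V. Conclusion

The attitude tracking theorem of [1] has been derived from two closed-loop identities, one energy balance, and one time average. The proof applies when the damping gain satisfies the frequency-dependent bound (11) and the parameterization satisfies (10). The latter condition is necessary, and it holds whenever the parameterization is nonredundant.
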